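# Active Learning with Persistent Noise Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learners usually receive their labels in batches. For several standard algorithms, a batch size of $B$ is known to cost only an additive $\tilde O(B)$ labels. We ask whether the best learner for a given pool can be batched as cheaply when every item has a single, possibly noisy, label. Without noise it can. Under any fixed positive bound on the noise rate, we show that in general it cannot. We construct pools of size $\mathrm{poly}(n)$ and classes of $N$ models, with $\log N\le B\,\mathrm{polylog}(n)$, that can be learned from $O(n)$ sequential labels but require $\Omega(nB/\log B)$ labels in batches of size $B$. This matches the trivial strategy of preparing for every outcome of the next $\log B$ requests. Together with a second upper bound, it shows that batching multiplies label complexity by $\min\{B/\log B,\log N\}$ in the worst case, up to a polylogarithmic factor in the second term. The construction embeds a proof of sequential work in the pool, with the label noise serving as the random oracle. It uses no computational assumptions.

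## 1 Introduction

An active learner saves labels by letting each answer guide its next request. Labeling services, on the other hand, work best when they receive many requests at once. How much of the saving survives when labels arrive $B$ at a time?

Amin et al. [2020] gave an encouraging answer for online learners whose labeling rate decreases with time. For these learners, batching adds $\tilde O(B)$ to the label complexity bound and changes its leading term by at most a constant factor. They left the pool-based setting open and suggested that it may call for diverse batches. Their bounds also compare a batched algorithm with the usual disagreement-based guarantees, which can be far above the optimal label complexity. So it has remained unclear whether cheap batching is a property of these algorithms or of active learning itself.

We settle this question for pools in which each item has one label, drawn from one of $N$ known models. Without noise, any learner that uses $Q$ labels can be run in about $Q/B+\log N$ batches. The reason is that the learner can guess its labels in advance and will be surprised at most $\log N$ times. One might expect the same under noise, since the labels still carry at most $\log N$ bits about the model, and there seems to be no reason to wait for noise.

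Our main result is that a learner may have to wait for the noise. For arbitrarily large $n$ and every $B\le n$, we construct a problem with the following properties.

- The pool has $\mathrm{poly}(n)$ items, the noise rate is below any prescribed positive constant, and $\log N=O(B\log^7 n)$.
- A sequential learner succeeds with $O(n)$ labels.
- Every learner with batch size $B$ needs $\Omega(n/\log B)$ rounds, however it composes its batches.

Thus the number of rounds can be nearly linear in the number of labels, even when the model and the name of every item have only polylogarithmically many bits. The bound is tight up to a constant factor, and we show that the class size is also nearly the smallest possible. To our knowledge, this is the first lower bound showing that batching has a multiplicative cost when both the pool and the class are small.

After discussing related work, we define the setting in Section 2. Section 3 gives the construction, its analysis, and matching upper bounds. Section 4 derives consequences for variable batch sizes and for the online setting. Proofs of the lemmas and of the upper bounds are in the appendix.

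**Related Work:** Agarwal et al. [2013] and Amin et al. [2020] show that importance-weighted and disagreement-based learners tolerate delayed labels. For pools, Chen and Krause [2013] and Esfandiari et al. [2021] analyze batch selection under adaptive submodularity. Gentile et al. [2022] learn from noisy pools in logarithmically many rounds. Their bounds are stated in terms of the complexity of the class, rather than the optimal cost of the given problem. Ghuge et al. [2021] approximate the optimal adaptive policy within a logarithmic factor, using a number of rounds logarithmic in the number of scenarios. Under noise, every possible labeling of the pool is a scenario.

Persistent noise, in which asking again returns the same label, is a standard model in query learning [Goldman et al., 1993] and in the study of optimal decision trees [Golovin et al., 2010, Jia et al., 2024]. Polynomial lower bounds on rounds are familiar from parallel search and optimization [Karp et al., 1988, Nemirovski, 1994]. There, each round uncovers a new part of the hidden instance, whose description is longer than the number of rounds. That mechanism is unavailable when $\log N$ is small. Ben-David and Blais [2020] make an algorithm use its noisy observations as an address, but the address points into an exponentially large table.

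Our construction borrows two ideas from cryptography. The first is the proof of sequential work of Mahmoody et al. [2013]. Our hash tree and Lemma 3 adapt the version of Cohen and Pietrzak [2018]. The second is conditional disclosure of a secret [Gertner et al., 2000], which we implement with the telescoping keys of Benaloh and Rudich [see Beimel, 2011]. A cryptographic verifier can evaluate its hash function anywhere and can issue challenges after the prover commits. Our verifier is a fixed model that knows only a tiny part of the hash function, and the new difficulty is to keep that part hidden. The last step of the proof is a subsampling argument in the style of Newman [1991].

## 2 Batch Active Learning Framework

A *problem* consists of a finite pool $X$, a class $F$ of $N$ models $f\colon X\to[0,1]$, and an accuracy $\epsilon$. An unknown $f\in F$ generates one label $y_x\sim\mathrm{Bernoulli}(f(x))$ for each item, independently across items. The problem has *noise at most $\eta$* if $\min\{f(x),1-f(x)\}\le\eta$ for all $f$ and $x$. Writing $h_f(x)=\mathbf 1[f(x)>1/2]$, the excess error of a classifier $h$ is
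$$\frac1{|X|}\sum_{x\in X}|2f(x)-1|\;\mathbf 1[h(x)\ne h_f(x)].$$

A learner with batch size $B$ knows the problem and may be randomized and computationally unbounded. In each *round* it selects up to $B$ items, based on the labels of earlier rounds, and receives their labels together. It finally outputs a classifier, and it *fails* if the excess error exceeds $\epsilon$. Its failure probability is the maximum over $f\in F$ of the probability of this event.

A learner that uses at most $R$ rounds is charged $BR$ labels. This is the accounting of Amin et al. [2020], where a batch is sent once it is full. A learner with $B=1$ is called *sequential*. We may assume that no item is requested twice. We write $\log$ for the binary logarithm.

## 3 Label Complexity

We build a problem in which the learner must compute a long hash chain, with the label noise as the hash function. The model cannot know the chain, because the chain depends on the noise. It does know the hash function along a few hidden paths of a tree, which is enough to spot-check the computation. The outcomes of the checks are masked so that they look like noise unless all of them pass.

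### 3.1 An Inherently Sequential Problem

Fix $\eta\in(0,1/2)$, and let $d$ be sufficiently large in terms of $\eta$. Set
$$m=2^d,\qquad n=d^3m,\qquad \ell=16d,\qquad \mu=4d,\qquad r=4d^2+4d+7,\qquad V=\{0,1\}^\ell .$$
Consider a complete binary tree with $m$ leaves. The children of a node $u$ are $u0$ and $u1$, and leaves have height $0$.

**Coins.** A *coin* at a node of height $\lambda$ is a set of
$$w_\lambda=\lceil1/\eta\rceil\,\lceil 2^\lambda/(\lambda+1)^2\rceil$$
items, and its value is the OR of their labels. Distinct coins are disjoint. A model makes a coin *free* by assigning probability $\pi_\lambda=1-2^{-1/w_\lambda}$ to each of its items. Its value is then a fair bit, and $\pi_\lambda\le1/w_\lambda\le\eta$. A model makes a coin *fixed* by assigning $0$ or $1$ to each item. Coins near the root are more likely to be fixed, so we make them more expensive to read.

**Calls.** There are two kinds of *calls*, each with a value in $V$.

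- For each internal node $u$ and inputs $a,p\in V$, the *hash call* $O_u(a,p)$ has $\ell$ coins at $u$. Their values form its value.
- For each leaf $i$, each $t\in[d^2]$ and each input $a\in V$, the *walk call* $W_{i,t}(a)$ has one coin at $i$ for every binary string of length less than $\ell$. Its value is the string $v$ in which each bit $v_k$ is the value of the coin indexed by $v_1\cdots v_{k-1}$.

Define maps $E_u\colon V\to V$ recursively. At a leaf, $E_i=W_{i,d^2}\circ\cdots\circ W_{i,1}$. At an internal node,
$$p=E_{u0}(a),\qquad b=O_u(a,p),\qquad q=E_{u1}(b),\qquad E_u(a)=O_u(b,q).\tag{1}$$

**Records and claims.** A *claim* is a triple $(u,a,c)$ with $a,c\in V$, read as the assertion that $E_u(a)=c$. A *record* at a leaf $i$ is a value $a\in V$, and its claim is $(i,a,E_i(a))$. A record at an internal node $u$ is any triple $(a,p,q)\in V^3$. With $b=O_u(a,p)$, its claim is $(u,a,O_u(b,q))$ and its *subclaims* are $(u0,a,p)$ and $(u1,b,q)$. The subclaims need not be true.

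**Audits.** For each $\varphi\in V$, each $j\in[\mu]$ and each record $\rho$, the *audit* $A(\varphi,j,\rho)\in\{0,1\}^r$ is formed by $r$ coins at the node of $\rho$.

**Targets.** Let $X_0$ be the set of items in all coins. The pool $X$ also contains a *target group* of $3|X_0|$ items for each string in $\{0,1\}^{4d}$. Set $\epsilon=|X_0|/|X|$. Since $|V|^4=m^{64}$, we have $|X_0|\le m^{67}$ and $|X|\le n^{72}$.

**Definition 1 (Planted Model)** *Draw a secret $s\in\{0,1\}^{4d}$ and hidden leaves $i_1,\dots,i_\mu$, uniformly and independently. Let $\bar s\in\{0,1\}^r$ be $s$ followed by zeros. Path $j$ is the path from the root to $i_j$.*

1. *Set $f=1$ on target group $s$ and $f=0$ on the other groups.*
2. *At every node on at least one of the paths, fix the coins of all calls to independent fair values. This determines the claims and subclaims of all records at these nodes.*
3. *For each $\varphi$, each $j$ and each claim $\chi$ at a node of path $j$, draw a key $K_{\varphi,j}(\chi)\in\{0,1\}^r$. The keys are jointly uniform subject to*
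$$\bigoplus_{j=1}^{\mu}K_{\varphi,j}(\mathrm{root},0,\varphi)=\bar s\qquad\text{for every }\varphi\in V.\tag{2}$$
4. *For each $\varphi$, each $j$ and each record $\rho$ on path $j$, with claim $\chi$, fix*
$$A(\varphi,j,\rho)=K_{\varphi,j}(\chi)\oplus K_{\varphi,j}(\chi'),$$
*where $\chi'$ is the subclaim of $\rho$ on path $j$. At the leaf $i_j$ the second term is omitted.*
5. *Leave all other coins free.*

*To fix a coin to a value, draw the labels of a free coin conditioned on that value, and set $f$ equal to these labels.*

Every planted model has noise at most $\eta$. The indicator of group $s$ has excess error at most $\epsilon$. Conversely, a classifier with excess error at most $\epsilon$ errs on at most $|X_0|$ target items, so $s$ is the only group that it labels mostly $1$. Learning is therefore equivalent to guessing $s$.

**Algorithm 1** Sequential learner.

```
Compute φ = E_root(0) by recursion (1), reading coins as needed.
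Let ρ_u be the record produced at node u.
Read A(φ, j, ρ_u) for every j and every node u.
for each tuple of leaves (i'_1, ..., i'_μ) do
  z ← XOR of A(φ, j, ρ_u) over all j and all u on the path to i'_j.
  if the last 4d² + 7 bits of z are zero then
    return the first 4d bits of z.
```

**Lemma 1** *Under every planted model, Algorithm 1 requests at most $140\lceil1/\eta\rceil n$ labels and returns $s$ with probability at least $0.99$.*

### 3.2 Theoretical Analysis

Fix $1\le B\le n$ and set
$$\Delta=\Big\lfloor\frac{8d}{\log(2B+1)}\Big\rfloor,\qquad R=\frac{md^2\Delta}{2},\qquad L=BR .$$
For large $d$ we have
$$\frac{2n}{\log(2B+1)}\le R\le4n,\qquad L\le m^3,\qquad (2B+1)^\Delta\le m^8 .\tag{3}$$

Consider a deterministic learner with batch size $B$ that runs for at most $R$ rounds and then guesses $s$. We study it in two experiments. In the *planted experiment*, a model is drawn from Definition 1 and generates the labels. In the *null experiment*, all coins are free, all target labels are $0$, and the secret and hidden leaves are drawn independently of the labels.

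The analysis has three steps. We show that in the null experiment the learner cannot complete more than half of the computation. We then show that such a learner behaves the same way in both experiments. Finally, we extract a small class from the planted models.

**Step 1: Bounding the progress made in $R$ rounds**

The learner *touches* a coin, call or audit when it requests one of its items. A request in a call *mentions* the inputs of that call. A request in $A(\varphi,j,\rho)$ mentions $\varphi$ and the entries of $\rho$. Each request thus mentions at most four elements of $V$.

Let $\Phi$ and $\mathcal R$ be the sets of values $\varphi$ and records $\rho$ that occur in touched audits. Let $\mathcal K$ be the set of calls that are touched or are needed to compute the claim of a record in $\mathcal R$.

**Lemma 2** *In the null experiment, the following hold with probability at least $1-5/m$.*

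*(a) Distinct hash calls in $\mathcal K$ have distinct values.*

*(b) If the value of a call in $\mathcal K$ is mentioned in round $t$, then the call was touched by round $t-1$ if it is a hash call, and by round $t-\Delta$ if it is a walk call.*

A claim at $u$ *certifies* a leaf $i$ below $u$ if $\mathcal R$ contains a sequence of records, one at each node from $u$ down to $i$, with the following property. The first record has the given claim, and the claim of each later record is a subclaim of the record before it.

**Lemma 3** *If (a) and (b) hold, then distinct records in $\mathcal R$ have distinct claims, and for every $\varphi\in\Phi$ the claim $(\mathrm{root},0,\varphi)$ certifies at most $m/2$ leaves.*

**Step 2: Relating the planted experiment to the null experiment**

Let $P_0(y_x)$ be the null probability of the label observed at $x$. Let $Z$ be the sum of $\ln(1/P_0(y_x))$ over the requested items in coins at nodes of the hidden paths. Define $\mathcal E$ as the event that:

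- **(E1)** distinct records in $\mathcal R$ have distinct claims;
- **(E2)** for no $\varphi\in\Phi$ does $(\mathrm{root},0,\varphi)$ certify all of $i_1,\dots,i_\mu$;
- **(E3)** the learner requests no item of group $s$ and does not guess $s$;
- **(E4)** $Z\le Z_0:=200Bd^7$.

**Lemma 4** *The event $\mathcal E$ has the same probability in both experiments, and this probability is at least $0.8$.*

**Step 3: Passing to a small class**

Lemma 4 gives a lower bound for the class of all planted models, which is very large. By (E4), however, the learner sees only about $Z_0$ nats of the model. A sample of $e^{O(Z_0)}$ models is therefore nearly as hard as the whole class.

**Lemma 5** *There is a list of at most $\exp(500Bd^7)$ planted models with the following property. Every deterministic learner with batch size $B$ and at most $R$ rounds fails with probability at least $0.7$ on a uniformly random model from the list.*

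We can now state the main theorem.

**Theorem 1** *Fix $\eta\in(0,1/2)$. For all sufficiently large $d$, with $n=d^32^d$, and for every $1\le B\le n$, there is a problem with noise at most $\eta$, $|X|\le n^{72}$ and $\ln|F|\le500Bd^7$ such that:*

1. *a sequential learner with at most $140\lceil1/\eta\rceil n$ labels has failure probability at most $0.01$;*
2. *every learner with batch size $B$ and at most $2n/\log(2B+1)$ rounds has failure probability at least $0.7$.*

*Proof.* Let $F$ consist of the models in the list of Lemma 5. The first statement is Lemma 1. For the second, the learner uses at most $R$ rounds by (3). Averaging Lemma 5 over its internal randomness shows that it fails with probability at least $0.7$ on a random model from the list, and hence on some model in $F$. □

### 3.3 Matching Upper Bounds

The next theorem shows that the round bound of Theorem 1 is tight and that the noise is necessary. It also shows that a factor of $B/\log B$ requires $\log N=\Omega(B/\log B)$. The first two parts are elementary, the second being a halving argument in the spirit of Hegedűs [1995].

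**Theorem 2** *Suppose a problem with $N\ge2$ models has a sequential learner with $Q$ labels and failure probability $\delta$. Then it has learners with batch size $B$ that achieve each of the following:*

1. *$\lceil Q/\lfloor\log(B+1)\rfloor\rceil$ rounds and failure probability at most $\delta$;*
2. *$\lceil Q/B\rceil+\log N$ rounds and failure probability at most $\delta$, provided that there is no noise;*
3. *$O(\alpha^{-3}\lceil Q/B\rceil\log N)$ rounds and failure probability at most $\delta+\alpha$, for any $\alpha\in(0,1)$.*

## 4 Applications

Throughout this section, $\eta$ is fixed and constants may depend on it.

### 4.1 The worst-case cost of batching

Consider all problems with noise at most $\eta$, $|X|\le Q^{72}$ and $|F|\le N$ that a sequential learner solves with $Q$ labels and failure probability $0.01$. Let $\Lambda(Q,B,N)$ be the smallest number of labels with which each of them can be solved at batch size $B$ and failure probability $0.1$.

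**Corollary 1** *For sufficiently large $Q$, $2\le B\le Q$ and $\ln N\ge\log^8Q$,*
$$\Omega\Big(\min\Big\{\frac B{\log B},\frac{\log N}{\log^8Q}\Big\}\Big)\le\frac{\Lambda(Q,B,N)}{Q}\le O\Big(\min\Big\{\frac B{\log B},\log N\Big\}\Big).$$

*Proof.* The upper bound follows from parts 1 and 3 of Theorem 2. For the lower bound, take the largest $d$ with $140\lceil1/\eta\rceil n\le Q$, so that $n=\Theta(Q)$. Apply Theorem 1 with batch size
$$B'=\min\{B,\;n,\;\lfloor\ln N/(500d^7)\rfloor\}\ge1.$$
A batch of size $B$ splits into at most $2B/B'$ batches of size $B'$. Hence a successful learner with batch size $B$ is charged at least $nB'/\log(2B'+1)$ labels. □

### 4.2 Variable batch sizes

The lower bound persists if the learner chooses its own batch sizes and pays only for the labels it requests.

**Corollary 2** *Let $7\le k\le\sqrt n$ be an integer, and take the problem of Theorem 1 with $B=k^2$. A learner that requests at most $kn$ labels, in batches of any sizes, and has failure probability below $0.7$ needs more than $n/\log(2k^2+1)$ rounds.*

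*Proof.* Splitting the batches into batches of size at most $k^2$ adds at most $n/k\le n/\log(2k^2+1)$ rounds. Now apply Theorem 1. □

When $k$ is polylogarithmic in $n$, so are $\log|X|$ and $\log|F|$, yet $\Omega(n/\log\log n)$ rounds are required.

### 4.3 The online setting

Suppose that $T$ items arrive independently and uniformly from $X$, that each can be requested only on arrival, and that an item keeps its label when it reappears. Conditioned on the labels, this is an i.i.d. stream of the kind studied by Amin et al. [2020].

**Corollary 3** *In this setting there is no constant $C$ with the following property. Whenever a sequential online learner has failure probability $0.02$ with $Q$ labels and horizon $T$, some learner with batch size $B$ has failure probability $1/2$ with $CQ+B\log^C(T|F|)$ labels. This holds even if the batch learner has an unlimited stream.*

*Proof.* Algorithm 1 can wait for each item it needs. By Markov's inequality, the horizon $T=100|X|Q=\mathrm{poly}(n)$ adds at most $0.01$ to its failure probability. A pool-based learner can simulate a stream of any length, so the batch learner is charged more than $2nB/\log(2B+1)$ labels. Take $B$ to be a sufficiently large constant and let $d\to\infty$. □

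## 5 Conclusion

When each item has one noisy label, batching can multiply the optimal label complexity by $B/\log B$, and no choice of batches avoids this loss. Additive guarantees must therefore rely on further structure, such as a time-decreasing labeling rate or the absence of noise.

Our problem is artificial, and it uses two features of the setting. The noise rates vary across items and are specified by the model. Labels are also persistent: independent relabeling would expose the fixed coins. We leave open whether a comparable bound holds on polynomial-size pools with a uniform noise rate or with independent relabeling.

## A Proofs for the Lower Bound

### A.1 The Sequential Learner

*Proof of Lemma 1.* The subclaims of $\rho_u$ are the claims of $\rho_{u0}$ and $\rho_{u1}$. The audits along path $j$ therefore telescope to $K_{\varphi,j}(\mathrm{root},0,\varphi)$. By (2), the true tuple of leaves gives $z=\bar s$.

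Any other tuple has $i'_j\ne i_j$ for some $j$. Its sum contains the audit with index $j$ at the leaf $i'_j$ exactly once, and that audit is free. The audits that are read depend only on the calls, so this sum is uniform. A union bound shows that a wrong tuple passes the test with probability at most $m^\mu2^{-4d^2-7}=2^{-7}<0.01$.

At each node the algorithm reads at most $d^2\ell+\mu r\le35d^3$ coins. The sum of the weights over all nodes is
$$\sum_{\lambda=0}^d2^{d-\lambda}w_\lambda\le\lceil1/\eta\rceil\,m\sum_{\lambda\ge0}\big((\lambda+1)^{-2}+2^{-\lambda}\big)\le4\lceil1/\eta\rceil\,m .$$
Multiplying the two bounds gives the number of labels. □

### A.2 Step 1: Bounding the Progress Made in $R$ Rounds

*Proof of Lemma 2.* For the analysis, let touching a coin reveal all of its labels, and let touching a hash call reveal all of its coins. Let $\mathcal G_t$ be everything revealed in the first $t$ rounds. The requests of round $t+1$ are determined by $\mathcal G_t$. Given $\mathcal G_t$, the unrevealed coins are independent and fair.

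After the learner halts, compute the claims of the records in $\mathcal R$, one call at a time. List the calls of $\mathcal K$ in the order in which they are first touched or computed, breaking ties in a fixed way. The list has at most $d^2L\le m^4$ entries. When a call enters the list, its identity is determined by what has been revealed, and none of its coins has been revealed.

In particular, the value of each hash call is uniform and independent of the hash calls listed before it. So (a) fails with probability at most $m^82^{-\ell}=m^{-8}$.

For (b), recall that at most $4L\le4m^3$ values are ever mentioned. Fix a position in the list. There are three cases for the call in that position.

*The learner never touches the call.* Its value is then uniform and independent of the mentioned values. It is among them with probability at most $4m^32^{-\ell}$.

*It is a hash call first touched in round $t_0$.* The values mentioned by round $t_0$ are determined by $\mathcal G_{t_0-1}$. The same bound therefore applies.

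*It is a walk call first touched in round $t_0$.* For $v\in V$, consider the coins indexed by proper prefixes of $v$ that are first touched in round $t$. Let $M_t(v)$ be the product, over these coins, of twice the indicator that the coin equals the next bit of $v$. Then
$$\mathbb P(\text{value}=v\mid\mathcal G_t)=2^{-\ell}\prod_{t'=t_0}^{t}M_{t'}(v).$$
The variable $M_t(v)$ depends on $v$ only through the longest such prefix, if there is one, and the bit that follows it. As $v$ varies, there are thus at most $2B+1$ distinct variables. Each is nonnegative and has mean $1$ given $\mathcal G_{t-1}$. It follows that
$$\mathbb E\big[\max_vM_t(v)\,\big|\,\mathcal G_{t-1}\big]\le2B+1 .$$
The values mentioned by round $t_0+\Delta-1$ are determined by $\mathcal G_{t_0+\Delta-2}$. By (3), the value of the call is among them with probability at most
$$4m^3\,2^{-\ell}(2B+1)^{\Delta-1}\le4m^{-5}.$$

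A union bound over the $m^4$ positions shows that (b) fails with probability at most $4/m$. □

*Proof of Lemma 3.* A record at a leaf is determined by its claim. Suppose that records $(a,p,q)$ and $(a',p',q')$ in $\mathcal R$ at an internal node $u$ have the same claim. Then $a=a'$ and $O_u(b,q)=O_u(b',q')$, where $b=O_u(a,p)$ and $b'=O_u(a,p')$. Applying (a) gives $b=b'$ and $q=q'$. Applying it again gives $p=p'$.

A *chain from $a$ to $c$* is a sequence of calls in $\mathcal K$ such that $a$ is an input of the first call, the value of each call is an input of the next, and the last value is $c$. We show by induction on the height of $u$ that if $(u,a,c)$ certifies $k\ge1$ leaves, then some chain from $a$ to $c$ contains $kd^2$ walk calls.

At a leaf, the $d^2$ calls that compute $E_u(a)$ form such a chain. At an internal node, exactly one record $(a,p,q)\in\mathcal R$ has the given claim. Hence $k=k_0+k_1$, where $k_0$ and $k_1$ count the leaves certified by its two subclaims. If $k_0\ge1$, take the chain from $a$ to $p$ and append the call $O_u(a,p)$. If $k_0=0$, take that call alone. Either way we obtain a chain from $a$ to $b$ with $k_0d^2$ walk calls. The same argument with $O_u(b,q)$ gives a chain from $b$ to $c$ with $k_1d^2$ walk calls. Concatenating the two completes the induction.

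Now let $\varphi\in\Phi$, and suppose that $(\mathrm{root},0,\varphi)$ certifies $k\ge1$ leaves. The last value of the resulting chain is $\varphi$, which is mentioned by round $R$. By (b), the last call was touched earlier, and that request mentions the value of the preceding call. Continuing backwards, each walk call moves us at least $\Delta$ rounds earlier. Therefore $kd^2\Delta\le R$, that is, $k\le m/2$. □

### A.3 Step 2: Relating the Two Experiments

A *transcript* $\omega$ consists of the requested items, their labels and the final guess.

*Proof of Lemma 4.* We first bound the null probability of $\mathcal E$. In the null experiment, the secret and the hidden leaves are independent of all labels. By Lemmas 2 and 3, (E1) or (E2) fails with probability at most $5/m+L2^{-\mu}\le6/m$. Condition (E3) fails with probability at most $(L+1)/m^4\le2/m$.

For (E4), a node of height $\lambda$ lies on a hidden path with probability at most $\mu2^\lambda/m$. Put $w=\lceil2^\lambda/(\lambda+1)^2\rceil$, so that $w\le2^\lambda$ and $\pi_\lambda\le1/w$. The entropy of a label at this node is at most
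$$\pi_\lambda\ln\frac e{\pi_\lambda}\le\frac{\ln(ew)}{w}\le\frac{(\lambda+1)^3}{2^\lambda}.$$
Each request thus contributes at most $\mu(d+1)^3/m$ to $\mathbb E Z$. Since $L\le4Bd^3m$, we get $\mathbb EZ\le20Bd^7$. By Markov's inequality, (E4) fails with probability at most $0.1$. Altogether, $\mathcal E$ has null probability at least $0.9-8/m\ge0.8$.

We next compare the experiments. Let $\xi$ consist of the secret, the hidden leaves and the values of all coins in calls. It has the same law in both experiments, and $\mathcal E$ is determined by $(\xi,\omega)$. Fix a pair $(\xi,\omega)$ in $\mathcal E$. It suffices to show that, given $\xi$, the labels of the items listed in $\omega$ have the same joint law in both experiments.

By (E3), the listed target items have label $0$ in both. Given the values of the coins, the labels inside coins have the same law in both. It remains to show that, in the planted experiment, the fixed audits touched in $\omega$ are independent and uniform.

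These audits are linear forms over $\mathbb F_2$ in the keys, and the keys are uniform subject to (2). So the audits are independent and uniform unless a nonempty subset of them sums, as a formal expression in the keys, to a sum of left-hand sides of (2). Different values of $\varphi$ involve disjoint keys. We may therefore assume that the subset uses a single $\varphi\in\Phi$. Let $S_j\subseteq\mathcal R$ be the records that it uses with index $j$. These lie on path $j$. There are two cases.

*The formal sum is zero.* Take a nonempty $S_j$ and a record in it that is closest to the root. By (E1), no other record in $S_j$ has the same claim. By the choice of the record, none has that claim as a subclaim. The key of this claim therefore appears exactly once, a contradiction.

*The formal sum is the left-hand side of (2).* Fix $j$. By (E1), the keys of the claims of the root records in $S_j$ cannot cancel. So $S_j$ contains exactly one root record, and its claim is $(\mathrm{root},0,\varphi)$. All keys at the next node of path $j$ must cancel. By (E1) again, $S_j$ contains exactly one record there, and its claim is the subclaim of the root record. Continuing down the path shows that $(\mathrm{root},0,\varphi)$ certifies $i_j$. This holds for every $j$, contradicting (E2). □

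### A.4 Step 3: Passing to a Small Class

*Proof of Lemma 5.* For a transcript $\omega$, let $P_f(\omega)$ be the probability that the listed items carry the listed labels under $f$. Let $P_0(\omega)$ be the same probability in the null experiment. Neither depends on the learner. For a planted model $f$, taken together with its secret and hidden leaves, and for $\omega$ with $P_0(\omega)>0$, define
$$\psi_f(\omega)=\frac{P_f(\omega)}{P_0(\omega)}\;\mathbf 1[\text{(E3) and (E4) hold}].$$
Under (E3), only items in fixed coins affect the ratio, and each contributes a factor of at most $1/P_0(y_x)$. Hence $0\le\psi_f(\omega)\le e^{Z_0}$.

For a deterministic learner, let $\Omega$ be the set of transcripts that it can produce in the null experiment. Then $\sum_{\omega\in\Omega}P_0(\omega)=1$. Since (E3) implies a wrong guess,
$$\mathbb P_f(\text{failure})\ge\sum_{\omega\in\Omega}P_0(\omega)\,\psi_f(\omega).\tag{4}$$
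By Lemma 4, the right-hand side has expectation at least $0.8$ over a planted model $f$.

There are at most $(2|X|+1)^Lm^4\le e^{m^4}$ transcripts with at most $L$ requests. Draw $N=\lceil100e^{2Z_0}m^4\rceil$ independent planted models. By Hoeffding's inequality, for a fixed $\omega$ the sample mean of $\psi_f(\omega)$ falls more than $0.1$ below its expectation with probability at most $e^{-2m^4}$. So there is a sample for which this happens for no $\omega$.

For that sample, (4) shows that every deterministic learner has average failure probability at least $0.7$. Finally, $\ln N\le500Bd^7$. □

## B Proofs for the Upper Bounds

*Proof of Theorem 2, parts 1 and 2.* Draw the randomness of the sequential learner in advance, so that it becomes a decision tree. The next $k$ levels of the tree involve at most $2^k-1$ items. Requesting all of them, with $k=\lfloor\log(B+1)\rfloor$, proves part 1.

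For part 2, simulate the next $B$ steps, answering each request by a majority vote of the models consistent with the labels seen so far. Then request those items. If all answers were right, the simulation has advanced by $B$ steps or has finished. Otherwise, at least half of the consistent models are eliminated, which can happen at most $\log N$ times. □

*Proof of Theorem 2, part 3.* We use posterior sampling and account for information as in Russo and Van Roy [2016]. By the minimax theorem, it suffices to bound the average failure probability under an arbitrary prior on $F$. Fix a deterministic sequential learner $\mathcal A$ whose average failure probability under this prior is at most $\delta$. Set
$$\theta=\alpha^2/72,\qquad J=\lceil16\ln N/(\theta\alpha)\rceil .$$

The batch learner runs $J$ stages. At stage $t$, let $\nu_t$ be the posterior on $F$. Let $P_g$ be the law of the transcript of $\mathcal A$ when items already seen keep their labels and all other labels are drawn from $g$. The learner draws $g\sim\nu_t$, simulates a transcript from $P_g$, and requests the unseen items in it. This takes at most $\lceil Q/B\rceil$ rounds. At the end it returns the simulated output of a uniformly random stage.

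Given the past, the true model $f$ and the sample $g$ are independent draws from $\nu_t$. Given also $f$, the transcript of $\mathcal A$ on the true labels has law $P_f$. Hence the output of stage $t$ fails with probability at most $\delta+\mathbb E\,\mathrm{TV}(P_f,P_g)$.

For an unseen item $x$, let
$$D_{fg}(x)=1-\sqrt{f(x)g(x)}-\sqrt{(1-f(x))(1-g(x))},$$
and let $D_{fg}(x)=0$ for a seen item. Let $\tau_{fg}$ be the first step of $\mathcal A$ at which the sum of $D_{fg}$ over its requests exceeds $\theta$, with $\tau_{fg}=\infty$ if there is no such step.

Stop the transcript just before the label of step $\tau_{fg}$ is drawn. Along every branch of the stopped tree, the sum of $D_{fg}$ is at most $\theta$. By induction on the tree, the two stopped laws have Hellinger affinity at least $1-\theta$. Their total variation distance is therefore at most $\sqrt{2\theta}$, and
$$\mathrm{TV}(P_f,P_g)\le\sqrt{2\theta}+P_f(\tau_{fg}<\infty).$$

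Let $f'$ be a third independent draw from $\nu_t$, and put $\beta_t=\mathbb E\,P_g(\tau_{ff'}<\infty)$. By the symmetry between $f'$ and $g$,
$$\mathbb E\,P_f(\tau_{fg}<\infty)\le2\,\mathbb E\,P_f(\tau_{ff'}\le\tau_{fg},\ \tau_{ff'}<\infty)\le2\big(\beta_t+\sqrt{2\theta}\big).$$
The last inequality holds because the event is determined by the transcript stopped at $\tau_{fg}$. We conclude that
$$\mathbb E\,\mathrm{TV}(P_f,P_g)\le3\sqrt{2\theta}+2\beta_t=\alpha/2+2\beta_t.$$

It remains to bound $\beta_t$. Let $U$ be the set of items requested at stage $t$. Given the past, it is independent of $f$ and $f'$. Let $f_U$ be the law of its labels under $f$, and let $\bar f_U$ be the posterior mixture of these laws. The information about $f$ gained at stage $t$ is
$$\mathbb E\,\mathrm{KL}(f_U\|\bar f_U)\ge\mathbb E\,\Big\|\sqrt{f_U}-\sqrt{\bar f_U}\Big\|_2^2\ge\frac14\,\mathbb E\,\Big\|\sqrt{f_U}-\sqrt{f'_U}\Big\|_2^2=\frac12\,\mathbb E\Big[1-\prod_{x\in U}\big(1-D_{ff'}(x)\big)\Big].$$
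The last expression is at least $\frac12(1-e^{-\theta})\beta_t\ge\theta\beta_t/4$. The information gains sum to at most $\ln N$, so the average of $\beta_t$ over the stages is at most $4\ln N/(\theta J)\le\alpha/4$. The failure probability is therefore at most $\delta+\alpha$. □
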